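# Absolute Value Equations on a Grid: Gauss-Seidel Finds the Least Solution, and for the Seven-Point Laplacian a Second Solution Is CLS-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified Gauss-Seidel (MGS) method of Guo and Wu for $Ax-|x|=b$ was analysed for uniquely solvable equations, but tested on finite difference matrices for which uniqueness fails. We ask which solutions can be computed in that regime. Let $A$ be a Z-matrix with diagonal entries above 1, and let $A+I$ have positive row sums. From an explicit starting vector, the MGS method converges to the least solution whenever a solution exists, and no other solution is attracting. For the shifted grid Laplacians $M+\mu I$ with fixed $|\mu|<1$, the rate does not depend on the grid size, provided the equation is solvable with a fixed relative margin. Our main result concerns the other solutions when $A$ is the unshifted seven-point Laplacian on a cube. Given a regular least solution, a second solution exists once the cube has side at least 5, but computing one is CLS-complete. Deciding whether there is a third is NP-complete. The whole instance is encoded in the right-hand side. The corresponding questions for the five-point matrix remain open.

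**Keywords:** Absolute value equation · MGS iteration method · Discrete Laplacian · Ambrosetti–Prodi problem · CLS-completeness

## 1 Introduction

For $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, we study the absolute value equation

$$Ax-|x|=b. \tag{1.1}$$

Its solvability is NP-hard to decide [1], and many iterative methods have been designed for special classes of matrices; see the survey [2]. Edalatpour et al. [3] introduced a generalized Gauss-Seidel method. Guo and Wu [4] added a nonnegative diagonal shift $\Omega$ and obtained the MGS method. Recently, Wang and Xia [5] gave a coordinate method for monotone equations.

The convergence theorems of [4] require uniqueness of the solution, but the experiments of [4] lie outside this setting. They use $A=M+\mu I$, where $M$ is a five-point matrix and $\mu\in\{0,-0.5\}$. Here $A+I$ is an M-matrix, while $A-I$ has negative eigenvalues. So (1.1) is a discrete problem of Ambrosetti–Prodi type [6], with no solution for some $b$ and several for others. This raises three questions. Which solution does the method compute? Does the number of sweeps grow with the grid? Can a better method reach the other solutions?

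Theorem 1 addresses the first two. Under hypotheses that cover all matrices in [4], only the least solution is attracting, and the rate is controlled by a solvability margin, not by the grid size. In particular, the vector from which Example 1 of [4] builds its right-hand side is not attracting for any $\Omega\ge0$.

The main result, Theorem 2, addresses the third question for the three-dimensional version of that example with $\mu=0$. When the least solution is regular and the cube has side at least 5, the picture is as follows.

| Task for $Mx-\lvert x\rvert=b$, $M$ the seven-point Laplacian | Complexity |
|---|---|
| Find the least solution | polynomial time |
| Find any second solution (one always exists) | CLS-complete |
| Decide whether there is a third solution | NP-complete |

Thus no splitting, Newton or mountain pass method finds a second solution in worst-case polynomial time, unless every problem in $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [7] can be solved in polynomial time.

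The closest earlier results encode the instance in the matrix. Prokopyev [8] showed that it is NP-hard to decide whether a general absolute value equation has more than one solution. Fearnley et al. [9] proved that finding a KKT point of a box-constrained quadratic program is CLS-complete. Ghosh and Hollender [10] transferred this to symmetric games with common payoffs, and we reduce from their problem. Our clique argument for the third solution is of the kind used by McLennan and Tourky [11].

The new step is Theorem 3: the fixed Laplacian simulates every such game, to exponential accuracy, through the choice of $b$ alone. To our knowledge, no such hardness result was known for (1.1). Hardness through an external potential appears in [12] for many-electron systems. Our only freedom, however, is a sign pattern, and we tune it by a greedy rule related in spirit to Shearer's construction of graph eigenvalues [13].

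Section 2 collects notation and quoted results. Section 3 treats the MGS method. Section 4 states the hardness theorems and reduces them to a construction, which is carried out in Section 5. Section 6 returns to the examples of [4].

## 2 Preliminaries

Inequalities between vectors or matrices are entrywise. We write $e=(1,\dots,1)^T$, $x^+=\max(x,0)$ and $F(x)=Ax-|x|$. A vector $v$ is a *supersolution* if $F(v)\ge b$. The submatrix of $G$ with rows $Y$ and columns $Z$ is $G[Y,Z]$.

A Z-matrix has nonpositive off-diagonal entries. It is an M-matrix if it has a nonnegative inverse. This holds if it is positive definite or has positive row sums. The inverse of an irreducible M-matrix is positive [14].

Let $M_m^{(d)}$ be the Dirichlet Laplacian on a cube of $m^d$ sites of $\mathbb Z^d$. Its diagonal entries are $2d$, its entries between neighbours $y\sim z$ are $-1$, and its other entries are zero. Its smallest eigenvalue is $2d(1-\cos\frac{\pi}{m+1})$. Distances between sites are graph distances.

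Let $B$ be symmetric. A probability vector $\pi$ is an *$\varepsilon$-equilibrium* of $B$ if

$$\pi_i>0\ \Longrightarrow\ (B\pi)_i\ge\max_j(B\pi)_j-\varepsilon .$$

For $\varepsilon=0$ we call it an *equilibrium*. Every maximizer of $\pi^TB\pi$ over probability vectors is an equilibrium.

**Lemma 1** ([10, Theorem 1 and its proof, Remark 1]). *Given a rational symmetric $B$ and $\varepsilon>0$ in binary, finding an $\varepsilon$-equilibrium is CLS-complete. So is finding an exact equilibrium.*

After an affine change of the entries, we may assume $B\in[1,2]^{k\times k}$.

**Lemma 2** ([15]). *If a graph has adjacency matrix $E$ and clique number $\omega$, the maximum of $y^TEy$ over probability vectors is $1-1/\omega$.*

**Lemma 3** ([16, 17]). *Give the edges of $\mathbb Z^3$ weights $c_{yz}=c_{zy}\in[1,4]$, and put $(\mathcal Lf)(y)=\sum_{z\sim y}c_{yz}(f(y)-f(z))$. Let $\mathcal G$ be the increasing limit of the Dirichlet inverses of $\mathcal L$ on boxes. Then $\mathcal G(y,y)<0.26$, and $\mathcal G(y,z)\to0$ as $\operatorname{dist}(y,z)\to\infty$. Every positive $f$ with $\mathcal Lf=0$ on $\mathbb Z^3$ is constant.*

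The first assertion follows from Watson's value $0.2527\ldots$ for unit weights, since larger weights decrease $\mathcal G(y,y)$. The others follow from the Gaussian bounds and the Harnack inequality in [17].

## 3 The MGS Method and the Least Solution

Write $A=D-L-U$, with $D$ diagonal and $L,U$ strictly lower and upper triangular. For $\Omega=\operatorname{diag}(\omega_i)\ge0$, the MGS method is

$$(\Omega+D-L)x^{(k+1)}-|x^{(k+1)}|=(\Omega+U)x^{(k)}+b. \tag{3.1}$$

Part (a) below is an instance of classical monotone iteration and least element theory [18, 19].

**Theorem 1.** *Let $A$ be a Z-matrix with all $a_{ii}>1$ and $(A+I)e\ge\nu e$, where $\nu>0$. Put $\beta=\|b\|_\infty/\nu$ and $x^{(0)}=-\beta e$.*

*(a) The iterates (3.1) are nondecreasing. They are bounded if and only if a supersolution exists. In that case they converge to a solution $u$ that lies below every supersolution.*

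*(b) No solution other than $u$ attracts all nearby starting vectors.*

*(c) Suppose that every index lies in a set $K$ for which some $\psi\ge0$ satisfies*

$$\psi^T(A-I)[K,K]\le-e^T,\qquad e^T\psi\le\kappa. \tag{3.2}$$

*Suppose also that $F(v)\ge b+\delta e$ for some $v$ and some $\delta>0$. Put $\alpha=\max_i(\omega_i+a_{ii}+1)$ and $q=\delta/(2\kappa\alpha\beta)$. Then*

$$\|u-x^{(k)}\|_\infty\le 2\kappa\beta\,q^{-1}(1-q)^k. \tag{3.3}$$

*Proof.* (a) Forward substitution shows that $\Phi(x)=(\Omega+D-L)x-|x|$ is a bijection with an order-preserving inverse. So the sweep $Tx=\Phi^{-1}((\Omega+U)x+b)$ preserves order. Moreover, $\Phi(Tx)-\Phi(x)=b-F(x)$.

Since $F(x^{(0)})=-\beta(A+I)e\le b$, the iterates are nondecreasing. A supersolution $v$ satisfies $Tv\le v$ and $(A+I)(v+\beta e)\ge b+\nu\beta e\ge0$. Hence $v\ge x^{(0)}$, and so $v\ge x^{(k)}$ for all $k$. Bounded iterates converge to a solution.

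(b) Let $x^*\ne u$ be a solution. By concavity of $F$, the vector $v=(1-t)x^*+tu$ is a supersolution for $0<t\le1$. The iterates from $v$ stay below $v$, and $v\le x^*$ with $v\ne x^*$. So they do not converge to $x^*$.

(c) For any supersolution $v$, the vector $y=v+\beta e\ge0$ satisfies $(A-I)y\ge-2\beta e$. As $A$ is a Z-matrix, also $(A-I)[K,K]\,y_K\ge-2\beta e$. Multiplying by $\psi^T$ gives

$$0\le v+\beta e\le2\kappa\beta e. \tag{3.4}$$

Choose a diagonal matrix $S$ with entries $\pm1$ and $Su=|u|$. Put $M_1=\Omega+D-S-L$ and $M_2=\Omega+U$, so that $M_1^{-1}\ge0$ and $M_2\ge0$. Let $v$ be as in (c) and $f=v-u\ge0$. From $|x|\ge Sx$ we obtain

$$M_1(u-x^{(k+1)})\le M_2(u-x^{(k)}),\qquad (M_1-M_2)f\ge\delta e .$$

By (3.4), $\delta e\le M_1f\le\alpha f\le2\kappa\alpha\beta e$. Therefore $M_2f\le(1-q)M_1f$ and $u-x^{(0)}\le f/q$. Induction gives $u-x^{(k)}\le(1-q)^kf/q$, which implies (3.3). ∎

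By (a), $u$ minimizes $e^Tx$ subject to $(A\pm I)x\ge b$. So it can also be computed exactly in polynomial time.

**Corollary 1.** *Fix $d\ge2$ and $\mu\in(-1,1)$. For $A=M_m^{(d)}+\mu I$ and all sufficiently large $m$, Theorem 1 applies with $\nu=1+\mu$ and with $\kappa$ independent of $m$.*

*Proof.* Take for $K$ a subcube of a fixed size on which $A-I$ has a negative eigenvalue. Take for $\psi$ a suitable multiple of the positive eigenvector. ∎

## 4 The Second and Third Solutions

In Sections 4 and 5, $A=M=M_m^{(3)}$. A solution $u$ is *regular* if it has no zero entry and $M-\operatorname{diag}(\operatorname{sign}u)$ is positive definite. This can be checked in polynomial time.

**Theorem 2.** *Let the input consist of $m\ge5$, a vector $b\in\mathbb Q^{m^3}$ and a regular solution $u$ of $Mx-|x|=b$.*

*(a) The vector $u$ is the least solution, and another solution exists. Computing one is CLS-complete.*

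*(b) Deciding whether there are at least three solutions is NP-complete.*

Both lower bounds come from the following theorem.

**Theorem 3.** *Given a rational symmetric $B\in[1,2]^{k\times k}$ and a rational $\varepsilon\in(0,\frac12]$, one can compute in polynomial time:*

- *a size $m\ge5$, an integer vector $b$ and a regular solution $u$ of $Mx-|x|=b$;*
- *sites $t_1,\dots,t_k$ and a symmetric matrix $\tilde B$ with $|\tilde B_{ij}-B_{ij}|\le\varepsilon$.*

*The map that sends $x$ to $(x^+(t_1),\dots,x^+(t_k))$, normalized to have sum 1, is a bijection from the solutions other than $u$ onto the equilibria of $\tilde B$.*

Let $V$ be the cube of sites. For $P\subset\mathbb Z^3$, let $I_P$ be the diagonal indicator matrix of $P\cap V$, and put

$$H_P=M+I-2I_P .$$

We call $P$ *stable* if $H_P$ is positive definite, and then write $G_P=H_P^{-1}>0$.

**Lemma 4.** *Let $u$ be a regular solution. Put $P=\{u>0\}$, $\bar P=V\setminus P$, $C=2G_P[\bar P,\bar P]-I$ and $\theta=-u_{\bar P}$. Every solution satisfies $x\ge u$. The map $x\mapsto\zeta=x^+_{\bar P}$ is a bijection from the solutions of (1.1) onto those of*

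$$\zeta\ge0,\qquad C\zeta\le\theta,\qquad\zeta^T(\theta-C\zeta)=0. \tag{4.1}$$

*Proof.* Put $\zeta=x^+-I_Px\ge0$. Then $F(x)=H_Px-2\zeta$ and $b=H_Pu$. So $x$ is a solution exactly when $x=u+2G_P\zeta$. This forces $x\ge u$, and hence $\zeta=0$ on $P$. On $\bar P$ it gives $\zeta=(\zeta+C\zeta-\theta)^+$, which is (4.1).

Conversely, extend a solution of (4.1) by zero. Then $x=u+2G_P\zeta$ satisfies $x^+-I_Px=\zeta$, so it solves (1.1). ∎

The main work is the following statement, proved in Section 5.

**Proposition 1.** *For $B$ and $\varepsilon$ as in Theorem 3, one can compute in polynomial time a cube $V$ of side at least 5, a stable set $P\subset V$, distinct sites $t_1,\dots,t_k\in V\setminus P$ and a rational $\tau>0$ such that*

$$\bigl|G_P(t_i,t_j)-\tfrac12\delta_{ij}-\tau B_{ij}\bigr|\le\varepsilon\tau\qquad\text{for all }i,j. \tag{4.2}$$

*Proof of Theorem 3.* Put $\tilde B_{ij}=(G_P(t_i,t_j)-\frac12\delta_{ij})/\tau>0$, and define $C$ as in Lemma 4. All entries in row $t_1$ of $C$ are positive. Let $c_0$ be the smallest of them, and let $R$ be the least integer above $\max|C_{yz}|/c_0$. It has polynomially many bits.

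Set $u=1$ on $P$, $u=-1$ at the sites $t_i$, and $u=-R$ elsewhere. Put $b=Mu-|u|$. Then $u$ is a regular solution.

If $\zeta\ge0$ and $(C\zeta)(t_1)\le1$, then $\|\zeta\|_1\le1/c_0$, and so $C\zeta<Re$. Thus the constraints of (4.1) outside $t_1,\dots,t_k$ are automatically strict, and $\zeta$ vanishes there. With $y_i=2\tau\zeta(t_i)$, system (4.1) becomes

$$y\ge0,\qquad\tilde By\le e,\qquad y^T(e-\tilde By)=0 .$$

Its zero solution corresponds to $u$. Its other solutions are exactly the vectors $\pi/(\pi^T\tilde B\pi)$, where $\pi$ is an equilibrium of $\tilde B$. ∎

*Proof of Theorem 2.* (a) Lemma 4 shows that $u$ is least. For $m\ge5$, the matrix $H_P-2I_{\bar P}=M-I$ has a negative eigenvalue. Hence the positive matrix $2G_P[\bar P,\bar P]$ has spectral radius above 1. So $Cv=\sigma v$ for some $v>0$ and $\sigma>0$.

Put $\Theta=\operatorname{diag}(\theta)$. Let $\pi$ be any equilibrium of $B'=\Theta^{-1}C\Theta^{-1}$, and let $a=\pi^TB'\pi$. Since $B'\pi\le ae$,

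$$a\,v^T\theta\ge(\Theta v)^TB'\pi=\sigma v^T\Theta^{-1}\pi>0 .$$

Thus $\Theta^{-1}\pi/a$ is a nonzero solution of (4.1). This proves existence and, by Lemma 1, membership in CLS. Hardness follows from Lemma 1 and Theorem 3, because an equilibrium of $\tilde B$ is a $2\varepsilon$-equilibrium of $B$.

(b) The solutions in each orthant form a rational polyhedron of polynomial description length. So if three solutions exist, three of polynomial bit size exist, and the problem is in NP.

For hardness, consider a graph with adjacency matrix $E$ and a clique size $r\ge2$. Put $a=1-\frac1{r-1}$ and define $\delta>0$ by $a+3\delta=1-\frac1r$. Apply Theorem 3 with $\varepsilon=\delta/3$ and

$$B=ee^T+\begin{pmatrix}a+2\delta&(a+\delta)e^T\\(a+\delta)e&E\end{pmatrix}.$$

The first unit vector is an equilibrium of $\tilde B$.

Suppose there is no $r$-clique. Let $\pi=(1-s,sy)$, where $s>0$ and $y$ is a probability vector. Lemma 2 gives $y^TEy\le a$. Hence $(\tilde B\pi)_1$ exceeds the $y$-average of the other entries of $\tilde B\pi$ by at least $\delta-2\varepsilon>0$. So $\pi$ is not an equilibrium, and (1.1) has exactly two solutions.

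If there is an $r$-clique, then $\max\pi^T\tilde B\pi\ge1+a+3\delta-\varepsilon>\tilde B_{11}$. A maximizer is another equilibrium, and it gives a third solution. ∎

## 5 Construction of the Sign Pattern

The construction rests on one exact computation: if $P$ consists of every third plane, then $H_P$ annihilates a bounded positive function. Regions filled with these planes act as conductors, while $G_P$ decays quickly through empty regions. We join the sites $t_i$ by conducting tubes and then delete sites until (4.2) holds.

### 5.1 Elementary Properties of $G_P$

We use the same notation on any box $V$. Subsets of a stable set are stable, and $G_P$ increases with $P$ and with $V$ as long as stability holds. For $P'\subset P$,

$$G_P=G_{P'}+2G_{P'}I_{P\setminus P'}G_P=G_{P'}+2G_PI_{P\setminus P'}G_{P'}. \tag{5.1}$$

Let $Z\subset V$ be disjoint from a stable set $P$. Then $P\cup Z$ is stable exactly when $\|2G_P[Z,Z]\|_2<1$, and in that case

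$$G_{P\cup Z}=G_P+2G_P[V,Z]\,(I-2G_P[Z,Z])^{-1}G_P[Z,V]. \tag{5.2}$$

If $f\ge0$ and $H_Pf\ge0$, for example if $f=G_P(s,\cdot)$, then

$$f(y')\le7f(y)\qquad\text{for }y\sim y'. \tag{5.3}$$

Fix sites $s,t$. By the Sherman–Morrison formula, deleting a site $y$ from $P$ lowers $G_P(s,t)$ by

$$\Delta(y)=\frac{2G_P(s,y)G_P(y,t)}{1+2G_P(y,y)}. \tag{5.4}$$

We use this formula to define $\Delta(y)$ for all $y\in V$. By (5.3),

$$\Delta(y')\le7^4\Delta(y)\qquad\text{for }y\sim y'. \tag{5.5}$$

For $y\ne s,t$, the number $G_P(s,t)-G_P(s,y)G_P(y,t)/G_P(y,y)$ is an entry of the inverse of $H_P$ with row and column $y$ removed. It is therefore nonnegative, and so

$$G_P(s,t)\le(1+2G_P(y,y))\,G_{P\setminus\{y\}}(s,t). \tag{5.6}$$

Put $\rho=6/7$ and $\lambda=1-7^{-4}$.

**Lemma 5.** *Suppose all entries of $G_P$ are at most $\Gamma$. For $Y\subset V$, $y\in Y$ and $s\in V$,*

$$G_P(s,y)\le\Gamma\rho^{\operatorname{dist}(s,Y)}+2\Gamma\sum_{z\in P\setminus Y}\rho^{\operatorname{dist}(z,Y)}G_P(s,z).$$

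*Proof.* The function $f=G_{P\cap Y}(\cdot,y)\le\Gamma$ satisfies $7f(z)=\sum_{z'\sim z}f(z')$ on $V\setminus Y$. Induction on the distance gives $f(z)\le\Gamma\rho^{\operatorname{dist}(z,Y)}$. Now apply (5.1). ∎

Next we define the greedy rule. Given a target $\gamma^*\le G_P(s,t)$, call $\xi=G_P(s,t)-\gamma^*$ the *excess*. To *scan* a straight line of consecutive sites of $P$, visit them in order. Delete the current site $y$ if $\Delta(y)\le\xi$, and keep it otherwise. Both $\Delta$ and $\xi$ refer to the current set $P$. The excess stays nonnegative and never increases.

**Lemma 6.** *Suppose a scan keeps some site, and let $\xi$ be the excess when this first happens. After the scan, the excess is at most $\lambda\xi$ or at most the value of $\Delta$ at the last site.*

*Proof.* If the last site is kept, the second alternative holds. Otherwise some kept site $y$ is followed by a deleted site $y'$. The set $P$ and the excess $\xi'\le\xi$ are the same at these two visits. By (5.5), $\Delta(y')\ge7^{-4}\Delta(y)>7^{-4}\xi'$. ∎

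### 5.2 A Conducting Medium

Let $\Pi=\{y\in\mathbb Z^3:3\mid y_3\}$. Put $\phi=2$ on $\Pi$ and $\phi=1$ elsewhere. The identities $5\cdot2=4\cdot2+1+1$ and $7=4+1+2$ say that $H_\Pi\phi=0$ on $\mathbb Z^3$. Hence

$$\phi(y)\,\bigl(H_\Pi(\phi v)\bigr)(y)=\sum_{z\sim y}c_{yz}(v(y)-v(z)),\qquad c_{yz}=\phi(y)\phi(z)\in[1,4]. \tag{5.7}$$

So $\Pi$ is stable in every box. As the box grows, $G_\Pi(y,z)$ increases to $g(y,z)=\phi(y)\phi(z)\mathcal G(y,z)$. By Lemma 3, $g$ vanishes at infinite distance, $g\le2$, and $g(y,y)<0.26$ for $y\notin\Pi$.

The next lemma is a discrete form of Moser's logarithmic estimate [20].

**Lemma 7.** *Let $Q\subset V$ be a box with side lengths $2w,2w,r$ in any order, where $w\ge2$ and $r\ge2w$. Suppose $\Pi\cap Q\subset P$. If $f>0$ and $H_Pf\ge0$, then*

$$\max_Qf\le\exp\bigl(O(w+r/w)\bigr)\min_Qf .$$

*Proof.* On $Q$ we have $H_\Pi f\ge0$. Put $v=f/\phi$. On $Q$, let $\chi$ be the minimum of 1 and $2/w$ times the distance to the faces of $Q$, and put $\chi=0$ elsewhere. Multiply (5.7) by $\chi(y)^2/v(y)$, sum over $y$, and use

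$$(v_y-v_z)\Bigl(\frac{\chi_y^2}{v_y}-\frac{\chi_z^2}{v_z}\Bigr)=(\chi_y-\chi_z)^2-v_yv_z\Bigl(\frac{\chi_y}{v_y}-\frac{\chi_z}{v_z}\Bigr)^2 .$$

Since $(v_y-v_z)^2/(v_yv_z)\ge\log^2(v_y/v_z)$, this gives

$$\sum_{y\sim z,\ \chi_y=\chi_z=1}\log^2(v_y/v_z)\le4\sum_{y\sim z}(\chi_y-\chi_z)^2=O(r).$$

The box $\{\chi=1\}$ contains at least $w^2$ disjoint lines in the long direction. One of them contributes $O(r/w^2)$. By the Cauchy–Schwarz inequality, $\log v$ varies by $O(r/w)$ along it. Every point of $Q$ is within distance $O(w)$ of that line, so (5.3) finishes the proof. ∎

We also need a site whose diagonal Green entry is only slightly above $\frac12$. Fix an absolute constant $\eta>0$ such that

$$\eta\lambda^{j-1}<\tfrac14\,7^{-36\sqrt j}\qquad\text{for all }j\ge1. \tag{5.8}$$

Call a finite set $Z\subset\mathbb Z^3\setminus\Pi$ *subcritical* if $\|2g[Z,Z]\|_2<1$. By (5.2), $\Pi\cup Z$ is then stable in every box. Moreover, $G_{\Pi\cup Z}$ increases to a limit $g_Z$ with

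$$g_Z(y,y)=g(y,y)+2g[y,Z]\,(I-2g[Z,Z])^{-1}g[Z,y]. \tag{5.9}$$

A Schur complement shows that, for $y\notin\Pi\cup Z$, the set $Z\cup\{y\}$ is subcritical exactly when $g_Z(y,y)<\frac12$.

**Lemma 8.** *There is a subcritical set $Z$, not containing $t=(0,0,1)$, with $\frac12<g_Z(t,t)<\frac12+\eta$.*

*Proof.* First, for neighbours $y\sim y'$ with $y_3=y'_3$,

$$g(y',z)/g(y,z)\to1\qquad\text{as }\operatorname{dist}(y,z)\to\infty. \tag{5.10}$$

By periodicity it suffices to prove this for fixed $y$. By (5.3), any sequence of functions $g(\cdot,z)/g(y,z)$ with $z\to\infty$ has a pointwise convergent subsequence. The limit is positive and is annihilated by $H_\Pi$. By (5.7) and Lemma 3 it is a multiple of $\phi$, which proves (5.10).

Let $\sigma$ be a large multiple of 6, and put $\Sigma=(0,0,1)+\sigma\mathbb Z^3$. Take $f=\phi\chi$ with $\chi(y)=(1-\|y\|_\infty/r)^+$. By (5.7), $f^TH_\Pi f=O(r)$, whereas $\sum_\Sigma f^2$ grows like $r^3$. So some finite subset of $\Sigma$ is not subcritical.

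Adding its points one at a time, we find a subcritical $Z\subset\Sigma$ and a point $y^0\in\Sigma\setminus Z$ with $g_Z(y^0,y^0)\ge\frac12$. Now add one distant point of $\Sigma$ to $Z$. By (5.9) the set stays subcritical, and the inequality becomes strict.

Walk from $y^0$ for $\sigma/2$ steps in the second coordinate direction, and then forever in the first. The walk stays at distance at least $\sigma/2$ from $Z$. Along it, $g(y,y)$ is constant and $g_Z(y,y)$ tends to a number below $0.26$.

The inverse matrix in (5.9) is nonnegative. Hence, by (5.10), each step changes $g_Z(y,y)$ by a factor less than $1+2\eta$, provided $\sigma$ was chosen large enough. This choice does not depend on $Z$. The last point of the walk with $g_Z(y,y)>\frac12$ therefore satisfies both bounds. Translate it to $(0,0,1)$ by a period of $\Pi$. ∎

This finite set $Z$ is fixed once and for all. It does not depend on the input.

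### 5.3 The Layout

Let $p$ be the least multiple of 3 above $\max\{k^2,\log_2(1/\varepsilon),p_0\}$, where $p_0$ is a sufficiently large absolute constant. Put

$$w=p^6,\qquad h=p^7,\qquad N=p^8,\qquad\ell=p^{11},\qquad\Lambda=p^{33},\qquad\tau=7^{-3h},$$

and let $V=[-\Lambda,\Lambda]^3$. Intervals consist of integers, and $\langle a\rangle$ denotes $[a-w,a+w]$.

Number the pairs $i<j$ by $r=1,\dots,k(k-1)/2$, and define the following sets.

- The *core* $E_i$ consists of the box $\langle-\ell\rangle\times[1,k^2\ell]\times\langle i\ell\rangle$ and, for each pair $r$ containing $i$, the box $[-\ell,-h]\times\langle r\ell\rangle\times\langle i\ell\rangle$.
- The *tail* is $T_i=\langle-\ell\rangle\times[-\Lambda,0]\times\langle i\ell\rangle$.
- The *bridge* of the pair $i<j$ with number $r$ is $X_{ij}=[0,\Lambda]\times\langle r\ell\rangle\times[i\ell,j\ell]$.
- Finally, $t_i=(-\ell,0,i\ell+1)$ and $Z_i=Z+(-\ell,0,i\ell)\subset E_i\cup T_i$.

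The sets $E_i\cup T_i$ are more than $N$ apart from one another, and so are the bridges. The bridge $X_{ij}$ is at distance $h$ from $E_i$ and from $E_j$. It is more than $N$ away from all other cores and from all tails.

Let $W$ be the part of $\Pi$ inside the cores, tails and bridges, and put $Z^*=\bigcup_iZ_i$. Every set $P$ used below satisfies

$$Z^*\cup\bigcup_i(\Pi\cap E_i)\subset P\subset W\cup Z^* .$$

In particular $t_i\notin P$. We write $\gamma_{ij}=G_P(t_i,t_j)$ for the current $P$.

All asymptotic statements refer to $p\to\infty$ and are uniform in the input. Powers of $p$, including $n=|V|$, are $\exp(o(h))$. A quantity is *negligible* if it is at most $\tau\exp(-ch)$ for an absolute constant $c>0$. Examples are $\tau^2$ and $\rho^N\exp(o(h))$. A sum of polynomially many negligible quantities is negligible, and hence less than $\varepsilon\tau/2$.

**Lemma 9.** *For every such $P$, the following hold.*

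*(a) $P$ is stable, and all entries of $G_P$ are at most $p$.*

*(b) For each site $s$, the values of $G_P(s,\cdot)$ on $E_i\cup\{t_i\}$ differ by a factor at most $\exp(o(h))$.*

*(c) If $y_1=\Lambda$ or $y_2=-\Lambda$, then $G_P(t_a,y)\le\tau^2$ for all $a$. In particular, $\Delta(y)\le\tau^2$ for every entry $\gamma_{aa'}$.*

*Proof.* (a) We have $G_W\le g\le2$. By Lemma 5 with $Y=E_i\cup T_i$, the entries of $G_W[Z_j,Z_i]$ are $O(n\rho^h)$ for $j\ne i$. Therefore

$$\|2G_W[Z^*,Z^*]\|_2\le\|2g[Z,Z]\|_2+o(1),$$

which is bounded away from 1. By (5.2), $W\cup Z^*$ is stable and the entries of its Green matrix are $O(k)$. Since $k\le\sqrt p$, monotonicity gives (a).

(b) Apply Lemma 7 to the overlapping boxes that form $E_i$, and use (5.3) to reach $t_i$. The resulting factor is $\exp(O(p^6))$.

(c) Extend $f=\phi v$ by zero outside $V$. By (5.7), with the first sum taken over edges,

$$f^TH_Wf\ge\sum_{y\sim z}(v_y-v_z)^2+\sum_{y\in\Pi\setminus W}v_y^2 .$$

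Cut each line in the third coordinate direction into segments of $p^{12}$ sites. Each segment contains a site of $\Pi\setminus W$. The Cauchy–Schwarz inequality on each segment gives $\|f\|_2^2\le8p^{24}f^TH_Wf$. So the smallest eigenvalue $\lambda_1$ of $H_W$ is at least $p^{-24}/8$.

The nonnegative matrix $K=I-H_W/7$ has norm $1-\lambda_1/7$, and $K^j(z,y)=0$ for $j<\operatorname{dist}(z,y)$. The Neumann series gives

$$G_W(z,y)\le\lambda_1^{-1}(1-\lambda_1/7)^{\operatorname{dist}(z,y)} .$$

For $z\in Z^*\cup\{t_a\}$ the distance is at least $\Lambda/2$, so this is at most $8p^{24}\exp(-p^9/112)$. Now apply (5.1) to $W\subset W\cup Z^*$, and use (a) and monotonicity. ∎

**Lemma 10.** *Let $X$ be a subset of $\Pi$ inside one bridge, disjoint from $P$. Fix $a$. Suppose that every site of $P$ within distance $N$ of $X$ lies in a core $E_i$ with $\gamma_{ai}\le3\tau$. Then adding $X$ to $P$ raises every entry $\gamma_{aa'}$ by a negligible amount.*

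*Proof.* The cores are at distance at least $h$ from $X$. For $y\in X$, Lemmas 5 and 9 give

$$G_P(t_a,y)\le\exp(o(h))\,(\rho^h\tau+\rho^N).$$

By (5.1), the increase is at most $2np$ times this bound. ∎

### 5.4 Proof of Proposition 1

The set $\Pi\cap T_i$ is a union of lines running from $y_2=0$ to $y_2=-\Lambda$. Order them by the distance of their first site from $t_i$.

For $3r\le w$, at least $(2r+1)^2$ first sites lie within distance $4r+1$ of $t_i$. So, for $j\le2N$, the $j$-th first site $y$ lies within distance $9\sqrt j$. For the entry $\gamma_{ii}$ we have $\Delta(t_i)\ge\frac14$ whenever $\gamma_{ii}\ge\frac12$. Then (5.5) gives

$$\Delta(y)\ge\tfrac14\,7^{-36\sqrt j}. \tag{5.11}$$

**Step 1: first adjustment of the diagonal.** Start with $P$ equal to $Z^*$ together with the part of $\Pi$ in the cores and tails. For $i=1,\dots,k$, scan the first $N$ lines of $T_i$, with target $\frac12+3\tau$ for $\gamma_{ii}$.

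No bridge is present yet. So Lemma 5 shows that $G_P(t_a,y)$ is negligible for $y\in E_i\cup T_i$ and $a\ne i$. Hence the off-diagonal entries $\gamma_{ai}$ are negligible. By (5.4), deletions in $T_i$ change the other diagonal entries negligibly.

When the turn of $i$ begins, $\gamma_{ii}=g_Z(t,t)+o(1)$. For the upper bound, apply (5.1) with $P'=P\cap(E_i\cup T_i)$. For the lower bound, restrict to the cube of radius $w$ about $(-\ell,0,i\ell)$, in which $P$ agrees with $\Pi\cup Z_i$. By Lemma 8, the initial excess therefore lies in $(0,\eta)$.

We claim that the excess before line $j$ is at most $\max(\eta\lambda^{j-1},\tau^2)$. Indeed, if this holds and the excess is above $\tau^2$, then (5.8) and (5.11) show that the first site of the line is kept. Lemmas 6 and 9(c) then give the claim for $j+1$.

Since $\lambda^N\le\tau^2$, at the end of Step 1 each $\gamma_{ii}$ differs negligibly from $\frac12+3\tau$.

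**Step 2: the off-diagonal entries.** We treat the pairs $i<j$ one at a time. Between treatments we maintain two properties:

- the entries of untreated pairs are negligible;
- the entry of a treated pair lies between $\tau B_{ij}$ and $\tau B_{ij}+\varepsilon\tau/2$, up to a negligible error.

In particular, all off-diagonal entries are at most $3\tau$ between treatments.

To treat $i<j$, first add all of $\Pi\cap X_{ij}$. Then follow $G_P(t_i,\cdot)$ from $t_i$ through $E_i$, across a gap of length $h$, through the box $X_{ij}\cap\{y_1\le2w\}$, across a second gap, and through $E_j$. By Lemma 7, Lemma 9(b) and (5.3),

$$\gamma_{ij}\ge7^{-2h}\exp(-o(h))>2\tau .$$

So we may scan all lines of $\Pi\cap X_{ij}$, from $y_1=0$ to $y_1=\Lambda$, with target $\tau B_{ij}$. Let $X$ be the set of kept sites, and let $P_0$ be the set before this treatment.

*We claim that $X$ meets at least $p^2$ lines.* Suppose not. Then the range of heights $i\ell+\ell/3\le y_3\le i\ell+2\ell/3$ contains an interval of length greater than $N$ that $X$ avoids. Let $X'$ and $X''$ be the parts of $X$ below and above that interval.

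The only sites of $P_0$ within distance $N$ of $X'$ lie in $E_i$. By Lemma 10 with $a=j$, the entry $\gamma_{ij}$ is negligible for $P_0\cup X'$. Likewise, the only sites of $P_0\cup X'$ within distance $N$ of $X''$ lie in $E_j$. By Lemma 10 with $a=i$, the entry is still negligible for $P_0\cup X$. But scanning keeps it at least $\tau B_{ij}\ge\tau$. This contradiction proves the claim.

When a site is kept for the first time, (5.6) shows that the excess is at most $2p\tau B_{ij}\le4p\tau$. By the claim and Lemmas 6 and 9(c), the final excess is at most

$$\max\bigl(4p\tau\lambda^{p^2},\ \tau^2\bigr)\le\varepsilon\tau/2 .$$

Every other off-diagonal entry has an index $a\notin\{i,j\}$. By Lemma 10, it changes negligibly between $P_0$ and $P_0\cup X$. So both properties are maintained.

Finally, $X$ is at distance at least $h$ from $P_0$ and from all $t_a$. By Lemma 5 and (5.1), the diagonal entries rise by at most $\rho^h\exp(o(h))$ during the whole of Step 2.

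**Step 3: final adjustment of the diagonal.** For $i=1,\dots,k$, scan lines $N+1,\dots,2N$ of $T_i$, with target $\frac12+\tau B_{ii}$. We show along the way that this changes all other entries negligibly. Hence, when the turn of $i$ begins, its excess lies between $0$ and $\rho^h\exp(o(h))$.

By (5.11), the first site of each line has $\Delta\ge\exp(-O(\sqrt N))=\exp(-o(h))$, so it is kept. By Lemmas 6 and 9(c), the final excess is at most $\tau^2$.

Let $y$ be a site deleted in this turn. Since $\Delta(y)$ is at most the excess, (5.4) gives

$$G_P(t_i,y)\le\rho^{h/2}\exp(o(h)).$$

The sites of $P\setminus T_i$ within distance $N$ of $T_i$ lie in $E_i$. For $a\ne i$ we have $\gamma_{ai}\le3\tau$. So Lemma 5 with $Y=T_i$, together with Lemma 9(b), gives

$$G_P(t_a,y)\le\tau\exp(o(h)).$$

By (5.4), deleting $y$ changes every entry other than $\gamma_{ii}$ negligibly. There are at most $n$ deletions, so (4.2) holds at the end.

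The construction makes at most $n=O(p^{99})$ visits. Each needs only the exact inverse of an integer matrix of order $n$ with bounded entries. So it runs in polynomial time. ∎

## 6 Examples

We now apply Theorem 1 to the test problems of [4]. No numerical experiments are involved. In all of them $A=M+\mu I$ on an $m\times m$ grid, $m$ is a multiple of 10, and $b=F(x^*)$ with $x_i^*=(-1)^i$.

**Example 1.** Let $M=M_m^{(2)}$ and $\mu\in\{0,-0.5\}$, as in Example 1 of [4]. Put $J=A-\operatorname{diag}(x^*)$, and tile the grid by $10\times10$ squares. The alternating sign matrix anticommutes with the adjacency matrix of a path. So on each square the smallest eigenvalue of $J$ is

$$4+\mu-c-\sqrt{1+c^2},\qquad c=2\cos(\pi/11). \tag{6.1}$$

This is negative for both values of $\mu$.

Join the positive eigenvectors of the squares, each scaled to have maximum 1, into a vector $\psi$. As $J$ is a Z-matrix, $J\psi\le-\delta e$ with $\delta>0$ independent of $m$. Hence

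$$F(x^*-\psi)=b-J\psi\ge b+\delta e .$$

So $x^*$ is not the least solution, and it is not attracting for any $\Omega\ge0$. Moreover, $\|b\|_\infty$ is bounded. For bounded $\Omega$ and the starting vector of Theorem 1, the number of sweeps needed for a given accuracy is therefore bounded independently of $m$.

**Example 2.** The matrices of Examples 2 and 3 of [4] have off-diagonal entries $-1.5$ and $-0.5$. They are diagonally similar to symmetric matrices, and (6.1) holds with $c=\sqrt3\cos(\pi/11)$. Since $3+\mu-2c<0$, condition (3.2) holds with $\kappa$ independent of $m$.

For $\mu=-0.5$, the number (6.1) is negative, so the conclusions of Example 1 hold again. For $\mu=0$ it is positive, and the argument gives no margin. These cases with $\mu=0$ are also the only ones in the tables of [4] where the MGS iteration counts grow substantially with $m$.

## 7 Conclusion

For the finite difference equations on which it was tested, the MGS method started from a suitable vector finds the least solution whenever there is one. No nonnegative diagonal shift makes another solution attracting. For the seven-point Laplacian, the difficulty lies in the equation itself: a second solution is CLS-complete to find, and the existence of a third is NP-complete to decide.

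These are worst-case results. The reduction uses right-hand sides with exponentially large entries, and its polynomial overhead is very large. It uses $\mu=0$ for the identity (5.7), and it uses the third dimension to let the tubes pass one another. We have not determined the complexity for other values of $\mu$, or for the five-point matrix.
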